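\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathfrak F}
\newcommand{\cH}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\fdr}{\textnormal{FDR}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Correcting Storey's estimator for the overlap among hypotheses: sharp offsets for FDR control with combined $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In gene set testing and in hierarchical testing, the $p$-value of a hypothesis is often obtained by combining the $p$-values of items that it shares with other hypotheses. The Weighted Focused BH procedure (WFBH) of Bogomolov and Nandi (2025) gains power by applying Storey's null proportion estimator to groups of such $p$-values. Its false discovery rate (FDR) guarantee requires that the hypotheses in a group share no items. We ask what must replace the ``$+1$'' in Storey's estimator when an item may belong to $\Delta$ hypotheses of a group. For independent items, the answer depends on the combining function. For Simes' function the smallest valid offset is exactly $\Delta$, and this offset suffices even if every two hypotheses overlap. For Stouffer's and Fisher's functions the smallest valid offset grows with the total number $m$ of hypotheses, and has order $\Delta(\log m)^{1/2}$ and $\Delta(\log m)^{2/3}$, respectively. In particular, with these two functions the FDR of uncorrected WFBH can approach one on directed acyclic graphs where no node has more than two parents, for every choice of Storey's tuning parameter. We also give a resampling variant of the weights, which needs no offset and controls the FDR under arbitrary overlap.
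\end{abstract}

\section{Introduction}

The hypotheses in a large study are frequently statements about sets of elementary items. A gene expression study, for example, may test one hypothesis for each term of the gene ontology, by combining the $p$-values of the genes annotated to that term. The smoothing technique of \citet{loper} has the same form: the $p$-value of each node in a directed acyclic graph (DAG) is combined with those of its descendants. In both cases the sets overlap, so the combined $p$-values are dependent even when the items are independent.

A standard way to gain power while controlling the false discovery rate (FDR) is to estimate the proportion of true null hypotheses. For a group of $n$ $p$-values, $N$ of which exceed a fixed $\lambda\in(0,1)$, consider the estimator
\begin{equation}\label{storey}
\widehat\pi=\frac{\kappa+N}{(1-\lambda)n}.
\end{equation}
We call $\kappa$ the \emph{offset}. For independent $p$-values, $\kappa=1$ gives finite-sample FDR control \citep{sts}. Building on \citet{nandi}, \citet{bn} apply this estimator to each group of siblings in a DAG, and use the estimates as weights in the Focused BH procedure of \citet{ksb}. They prove that the resulting method, Weighted Focused BH (WFBH), controls the FDR after smoothing by Simes', Stouffer's or Fisher's function, provided that hypotheses at the same weighted depth have no common descendants. This holds on trees. In their simulations the FDR is also controlled on graphs that violate the condition.

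This leads to a quantitative question. \emph{If each item may belong to $\Delta$ hypotheses of a group, how large must the offset be?} Corrections for block dependence \citep{gs} give no useful answer. Already for $\Delta=2$, every two hypotheses in a group can be dependent. The group is then a single block, the correction is $\kappa=n$, and \eqref{storey} always exceeds one.

In this paper we answer the question for the three combining functions. They have the same guarantee on trees, but they require different offsets under overlap. For $m$ hypotheses in total, $\Delta\ge2$, and fixed $\lambda$ and target level, we obtain the following.
\begin{center}
\begin{tabular}{lccc}
\hline
Combining function & Simes & Stouffer & Fisher\\
Smallest valid offset & exactly $\Delta$ & order $\Delta(\log m)^{1/2}$ & order $\Delta(\log m)^{2/3}$\\
\hline
\end{tabular}
\end{center}
The upper bounds (Section~\ref{sec:upper}) are explicit and hold in finite samples, for every system of sets, every $\lambda$, and every monotonic filter. The lower bounds (Section~\ref{sec:lower}) are attained by smoothing on DAGs with three depths. In Section~\ref{sec:resample} we show that resampling can replace the offset altogether, and we compare our results to earlier work. We close with a discussion in Section~\ref{sec:disc}. The proofs are in the appendices.

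\section{WFBH for overlapping hypotheses}

\subsection{Preliminaries}

There are $K$ items with $p$-values $\mathbf p=(p_1,\dots,p_K)$, and $J_0$ denotes the set of null items. We make the following assumption throughout.

\begin{assumption}\label{as:ind}
The item $p$-values are independent, and $\PP(p_j\le x)\le x$ for all $j\in J_0$ and $x\in[0,1]$.
\end{assumption}

Hypothesis $i\in\{1,\dots,m\}$ has a fixed nonempty set of items $A_i$, of size $a_i$. The set of true null hypotheses is $\cH_0=\{i:A_i\subseteq J_0\}$. The $p$-value of hypothesis $i$ is $P_i=T(\mathbf p_{A_i})$, where $T$ is one of the functions
\begin{align*}
\text{Simes:}\quad & T(x_1,\dots,x_a)=\min_{1\le r\le a} a\,x_{(r)}/r,\\
\text{Stouffer:}\quad & T(x_1,\dots,x_a)=1-\Phi\Big(a^{-1/2}\textstyle\sum_j\Phi^{-1}(1-x_j)\Big),\\
\text{Fisher:}\quad & T(x_1,\dots,x_a)=\PP\Big(\Gamma_a\ge-\textstyle\sum_j\log x_j\Big).
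\end{align*}
Here $\Gamma_a$ is a sum of $a$ independent standard exponential variables, and Stouffer's function is set to one if some input equals one. Each function is nondecreasing in every coordinate, and maps independent uniform inputs to a uniform output.

All-descendant smoothing on a DAG is the special case in which the items are the nodes, and $A_i$ consists of $i$ and its descendants. If descendants of true null hypotheses are true nulls, as smoothing requires, then $\cH_0$ is the original set of true nulls.

A filter $\F$ maps a set $\mathcal R$ of hypotheses and the vector $\mathbf P=(P_1,\dots,P_m)$ to a subset of $\mathcal R$. It is \emph{monotonic} if $|\F(\mathcal R,\mathbf P)|$ cannot decrease when $\mathcal R$ grows and $\mathbf P$ decreases \citep{ksb}. Examples are the trivial filter, which keeps all of $\mathcal R$, and the DAG-structured filter, which keeps a node only if all its ancestors are in $\mathcal R$.

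Given positive weights $\widehat w_i$ and a level $q\in(0,1)$, put $\mathcal U(t)=\F(\{i:\widehat w_iP_i\le t\},\mathbf P)$. WFBH reports $\mathcal U^*=\mathcal U(t^*)$, where $t^*$ is the largest $t\in\{0,\widehat w_1P_1,\dots,\widehat w_mP_m\}$ with $mt\le q|\mathcal U(t)|$. We write $R=|\mathcal U^*|$ and $\fdr=\E[\,|\mathcal U^*\cap\cH_0|/(R\vee1)]$.

\subsection{Weights with an offset}

Fix a family of groups $g\subseteq\{1,\dots,m\}$, which may intersect. Fix also constants $u_i\ge0$ and $b_g>0$ with $\sum_iu_i+\sum_gb_g\le m$, and offsets $\kappa_g>0$. Let $N_g=\sum_{k\in g}\ind\{P_k>\lambda\}$.

\begin{assumption}\label{as:w}
Each weight $\widehat w_i$ is a coordinate-wise nondecreasing function of $\mathbf p$, and
\begin{equation}\label{weights}
\frac1{\widehat w_i}\le u_i+\sum_{g\ni i}b_g\,\frac{1-\lambda}{\kappa_g+N_g}.
\end{equation}
\end{assumption}

A single group with $b_g=m$ gives the usual adaptive procedure based on \eqref{storey}. Our main example is the following. In a DAG, roots have depth one, and the depth of any other node is one more than the largest depth of its parents. Let $\cH_d$ be the set of nodes with depth $d$. The children in $\cH_d$ of a given node form a \emph{sibling group}, and the roots also form one. Let $n_d$ be the number of nonempty sibling groups at depth $d$. For $d$ in a pre-specified set $\mathcal D_w$ and $i\in\cH_d$, define $1/\widehat w_i$ as the average, over the sibling groups $g$ containing $i$, of
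\begin{equation}\label{sibling}
\frac{|\cH_d|}{n_d}\cdot\frac{1-\lambda}{\kappa_g+N_g}.
\end{equation}
At the other depths let $\widehat w_i=1$. These \emph{sibling weights} satisfy Assumption~\ref{as:w} with $b_g=|\cH_d|/n_d$. For $\kappa_g=1$ they are the weights of \citet{bn}. Those authors also allow constant weights in small groups, which Assumption~\ref{as:w} covers through $u_i$.

\begin{definition}
The overlap number of a group $g$ is $\Delta_g=\max_j|\{i\in g:j\in A_i\}|$. The overlap number of a DAG is the largest overlap number of its sibling groups under all-descendant smoothing.
\end{definition}

A tree has overlap number one. A bound $\Delta_g\le2$ places no limit on the number of hypotheses that overlap a given one.

Some correction for overlap is needed even with the DAG-structured filter. The following example is in the spirit of the example with equal $p$-values in \citet{br09}. Let each of $n$ roots be a parent of the same $n$ leaves, with all hypotheses true and uniform original $p$-values. Use Simes' smoothing and sibling weights with $\kappa_g=1$ and $\mathcal D_w=\{1\}$. Every root has $P_i\le(1+1/n)Y$, where $Y$ is the Simes $p$-value of the leaves. With probability at least $\lambda n/(n+1)$, all the roots therefore have $P_i\le\lambda$ and $\widehat w_iP_i\le\lambda/\{n(1-\lambda)\}$. They are then all rejected, provided that this bound is at most $q/2$. For $q=0.05$, $\lambda=0.5$ and $n=40$, the FDR exceeds $0.48$.

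\subsection{FDR control results}\label{sec:upper}

For each group define
\[
L_g=\log\frac{8m|g|}{(1-\lambda)\,q\,b_g}.
\]
For sibling weights $b_g\ge|g|/m$, so $L_g\le\log[8m^2/\{(1-\lambda)q\}]$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:ind} and~\ref{as:w}, WFBH with a monotonic filter satisfies $\fdr\le q$ in each of the following cases:
\begin{itemize}
\item[(i)] $T$ is Simes' function, and $\kappa_g\ge\Delta_g$ for every group;
\item[(ii)] $T$ is Stouffer's function, and $\kappa_g\ge3\Delta_gL_g^{1/2}$ for every group;
\item[(iii)] $T$ is Fisher's function, and $\kappa_g\ge20\Delta_gL_g^{2/3}$ for every group.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}. The sizes of the sets $A_i$ are arbitrary, and so is the overlap between hypotheses in different groups.

On a tree, item (i) recovers the result of \citet{bn} for Simes' smoothing, and it extends that result to every DAG. For instance, on a graph with two depths in which each leaf has at most two parents, it suffices to change ``$+1$'' to ``$+2$'' for the roots. Item (i) also permits a single estimate from all the smoothed $p$-values of a tree, with the depth of the tree as the offset.

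\subsection{Sharpness of the offsets}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Fix $q,\lambda\in(0,1)$. Apply WFBH to all-descendant smoothed $p$-values, using the trivial filter and sibling weights with a common offset $\kappa>0$ and $2\in\mathcal D_w$. Suppose that all the hypotheses are true, and that the original $p$-values are independent and uniform.
\begin{itemize}
\item[(i)] Let $T$ be Simes' function. For every integer $\Delta\ge1$ and every $\kappa<\Delta$, there is a DAG with overlap number $\Delta$ on which $\fdr>q$.
\item[(ii)] Let $\gamma=1/2$ for Stouffer's function and $\gamma=2/3$ for Fisher's function. For every $\eta\in(0,1)$ there is $c=c(q,\lambda,\eta)>0$ with the following property. For every integer $\Delta\ge2$ and all sufficiently large $m$, there is a DAG with $m$ nodes and overlap number $\Delta$ on which
\[
\fdr\ge1-\eta\qquad\text{for all }\kappa\le c\,\Delta(\log m)^\gamma.
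\]
\end{itemize}
These DAGs have three depths, and none of their nodes has more than $\Delta$ parents.
\end{theorem}

See Appendix~\ref{app:lower} for the proof. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the table in the Introduction. Item (ii) applies in particular to $\lambda=q$, the choice that simulations have suggested under positive dependence \citep{br09,bn}.

The three rates can be explained informally. What matters is the behavior of $N_g$ given that a null $P_i$ is small enough to be rejected, say $P_i\le e^{-L}$ with $L$ of order $\log m$. For Simes' function, this conditioning is no worse than setting one randomly chosen item to zero, which affects at most $\Delta$ hypotheses. For the other two functions, it raises the scores of all $a$ items of $A_i$. When $a$ is much smaller than $L$, each score rises by about $\sqrt{L/a}$ for Stouffer's function and by about $L/a$ for Fisher's. One shared item makes another set of size $a$ significant if its score is of order $\sqrt a$. This is possible up to $a\asymp L^{1/2}$ and $a\asymp L^{2/3}$, respectively, and then about $\Delta a$ hypotheses disappear from the count $N_g$.

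\section{A variant of the weights that needs no offset}\label{sec:resample}

\subsection{Resampling weights and their FDR control}

The offsets for Stouffer's and Fisher's functions protect against the worst system of sets, and are useful only for large groups. Since the sets are known, we can instead adapt to the system at hand.

For $i\in g$, replace the $p$-values of the items in $A_i$ by independent uniform variables, keep all the other items, and recompute $P_i$ and $N_g$. Denote the results by $P_i^*$ and $N_g^*$, and define
\begin{equation}\label{resample}
v_{g,i}=(1-\lambda)\,\E^*\Big[\frac1{N_g^*}\,\Big|\,P_i^*>\lambda\Big],
\end{equation}
where $\E^*$ averages over the replaced items only. The quantity $v_{g,i}$ is a nonincreasing function of the $p$-values outside $A_i$. It depends on neither $m$ nor $q$.

\begin{theorem}\label{thm:resample}
Let $T$ be any of the three combining functions, and let Assumption~\ref{as:ind} hold.
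\begin{itemize}
\item[(i)] Suppose that Assumption~\ref{as:w} holds with $v_{g,i}$ in place of $(1-\lambda)/(\kappa_g+N_g)$. Then WFBH with a monotonic filter satisfies $\fdr\le q$. This remains true if the conditional expectation in \eqref{resample} is replaced by an average over a fixed number of draws, generated independently of the data.
\item[(ii)] We always have $v_{g,i}\ge(1-\lambda)/(d_{g,i}+N_g)$, where $d_{g,i}=|\{k\in g:A_k\cap A_i\ne\emptyset\}|$.
\item[(iii)] If all the items of $g$ have uniform $p$-values, then $1-\lambda^{|g|/\Delta_g}\le\sum_{i\in g}\E v_{g,i}\le1$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:resample}. For sibling groups in a tree, $d_{g,i}=1$. Using $v_{g,i}$ in \eqref{sibling} therefore gives a procedure that is valid on every DAG, and that makes at least as many discoveries as the original WFBH on trees. Item (iii) shows that a null group uses almost its entire share $b_g$ of the weights once $|g|$ is a moderate multiple of $\Delta_g$.

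\subsection{Comparison to existing results}

The closest result on offsets is that of \citet{gs}. For independent blocks with positive dependence within blocks, they take $\kappa$ to be the largest block size in a two-stage procedure, under a lower bound on $\lambda$. \citet{hj} also study corrected estimators in block models, and show that adaptivity is severely limited under more general dependence. \citet{nf} control the FDR using a dependency graph. These works make weaker assumptions than ours about the source of the dependence, and they rely on many pairs of hypotheses being independent. Our results need no independent pairs within a group.

The p-filter \citep{pfilter} allows overlapping sets with Simes $p$-values, but its null proportion estimate is intended for layers whose $p$-values are independent. Its analysis of Simes' function is the starting point of Lemma~\ref{lem:su}(i). Recent refinements of Storey's estimator \citep{gr,iwr} address independent or conformal $p$-values. \citet{goeman} improves the BH procedure under positive dependence by a closure argument, without group weights or filters. We know of no earlier result in which the required offset depends on the combining function, or grows with the number of hypotheses outside the group.

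Our main tool for handling overlap is the inequality of \citet{finner}, which \citet{glss} used to obtain tail bounds for such families. Distributing an error budget by conditional expectations, as in \eqref{resample}, is an idea from conditional calibration \citep{fl,lfl}. Conditioning on the items outside $A_i$ keeps the weights monotone, so the randomized pruning step of \citet{fl} is not needed.

\section{Discussion}\label{sec:disc}

Overlap among hypotheses does not prevent adaptation to the proportion of nulls, but the combining function determines the cost. With Simes' function, one only has to replace $1$ by $\Delta$. With Stouffer's or Fisher's function, no offset depending on $\Delta$ alone is valid, and we recommend the resampling weights.

Several questions remain. For Stouffer's and Fisher's functions we have determined the order of the offset, but not the best constant. Theorem~\ref{thm:lower} uses the trivial filter, so it establishes sharpness for guarantees that cover all monotonic filters. The DAG-structured filter also needs a correction, as the example above shows, but a smaller one may suffice. Finally, all our results assume independent items, and we have not compared the power of the procedures by simulation.

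\appendix
\section*{Appendices}

\section{Lemmas and a reduction}\label{app:lem}

Let $\mathbf U$ be a vector of independent uniform variables, and let $\mathbf U_{0,j}$ be this vector with $U_j$ replaced by zero. The \emph{score} of item $j$ is $X_j=\Phi^{-1}(1-U_j)$ for Stouffer's function, and $X_j=-\log U_j$ for Fisher's function.

For $h\equiv1$, the first lemma is a known super-uniformity bound \citep{br08,pfilter,bn}. We need the version with an additional monotone factor.

\begin{lemma}\label{lem:su}
Let $Y=T(\mathbf U_A)$ and $a=|A|$. Let $f>0$ and $h\ge0$ be nonincreasing functions of $\mathbf U$, and put $\xi=\ind\{Y\le f\}/f$. Then $\E\xi\le1$. Moreover:
\begin{itemize}
\item[(i)] For Simes' function, $\E[h\xi]\le a^{-1}\sum_{j\in A}\E h(\mathbf U_{0,j})$.
\item[(ii)] For Stouffer's and Fisher's functions, $\E[h\mid Y=y]$ is nonincreasing in $y$. If $f\ge t$ for a constant $t\in(0,1)$, then $\E[h\xi]\le\E[h\mid Y\le t]$.
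\end{itemize}
\end{lemma}

\paragraph{Proof.}
Let $V$ be uniform, let $\varphi>0$ and $\psi\ge0$ be nonincreasing on $(0,1)$, and put $v^*=\sup\{v\in(0,1):v\le\varphi(v)\}>0$. Whenever $v\le\varphi(v)$, we have $v\le v^*\le\varphi(v)$. Hence
\begin{equation}\label{oned}
\E\Big[\psi(V)\frac{\ind\{V\le\varphi(V)\}}{\varphi(V)}\Big]\le\frac1{v^*}\int_0^{v^*}\psi(v)\,dv .
\end{equation}
The right-hand side is at most $\sup\psi$. If $\varphi\ge t$, then $v^*\ge t$, and it is also at most $t^{-1}\int_0^t\psi$.

For Simes' function, let $B$ be the largest $r\in\{0,\dots,a\}$ such that at least $r$ coordinates of $\mathbf U_A$ are at most $rf/a$. Then $Y\le f$ if and only if $B\ge1$, in which case exactly $B$ coordinates are at most $Bf/a$. The function $\varphi=(B\vee1)f/a$ is nonincreasing in $\mathbf U$, and
\[
\xi\le\frac1a\sum_{j\in A}\frac{\ind\{U_j\le\varphi\}}{\varphi}.
\]
Multiply by $h$, and apply \eqref{oned} to the $j$-th term conditionally on all coordinates except $U_j$. This gives (i).

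For the other two functions let $S=\sum_{j\in A}X_j$. The sum $S$ is independent of the residuals $X_j-S/a$ in the normal case, and of the ratios $X_j/S$ in the exponential case. Condition on these residuals or ratios, and on the coordinates outside $A$. Then $Y$ is uniform, and each $U_j$ is a nondecreasing function of $Y$. So $f$ and $h$ are nonincreasing in $Y$, and (ii) follows from \eqref{oned}.

Taking $h\equiv1$ in these arguments gives $\E\xi\le1$. \hfill$\square$

\medskip
We use the following form of the inequality of \citet{finner}. If $F_1,\dots,F_n$ are nonnegative functions of independent variables, and each variable enters at most $\Delta$ of the functions, then
\begin{equation}\label{finner}
\E\prod_kF_k\le\prod_k(\E F_k^\Delta)^{1/\Delta}.
\end{equation}

\begin{lemma}\label{lem:inv}
Let $Z$ be a sum of $n$ indicators that are functions of independent variables, each variable entering at most $\Delta$ of them. Suppose that $\E Z=n\pi$ with $\pi\in[0,1]$. For $\kappa\ge\Delta$,
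\[
\E\frac1{\kappa+Z}\le\frac1{\kappa-\Delta+(n+\Delta)\pi}\le\frac1{\kappa-\Delta+\E Z}.
\]
\end{lemma}

\paragraph{Proof.}
By \eqref{finner} and the inequality between the geometric and arithmetic means, $\E x^Z\le(1-\pi+\pi x^\Delta)^{n/\Delta}$ for $x\in(0,1)$. Put $\alpha=\kappa/\Delta-1\ge0$, $\nu=n/\Delta$, and $w(y)=1-\pi+\pi y$. Substituting $y=x^\Delta$, we obtain
\[
\E\frac1{\kappa+Z}=\int_0^1x^{\kappa-1}\,\E x^Z\,dx\le\frac1\Delta\int_0^1y^\alpha w(y)^\nu\,dy .
\]
Since $w(y)\ge y$, the derivative of $y^\alpha w^{\nu+1}$ is at least $\{\alpha+(\nu+1)\pi\}y^\alpha w^\nu$. The last integral is therefore at most $1/\{\alpha+(\nu+1)\pi\}$. \hfill$\square$

\subsection*{Reduction to uniform items}

For a monotonic filter,
\begin{equation}\label{R}
R=\max\{r\in\{0,\dots,m\}:|\mathcal U(qr/m)|\ge r\}.
\end{equation}
Indeed, $R$ belongs to this set because $t^*\le qR/m$. Conversely, let $r$ belong to it, and let $t$ be the largest candidate threshold not exceeding $qr/m$. Then $|\mathcal U(t)|\ge r\ge mt/q$, so $t\le t^*$ and $r\le R$.

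As in \citet{bn}, we conclude that $R$ is nonincreasing in $\mathbf p$ when the weights are nondecreasing, and that $i\in\mathcal U^*$ implies $P_i\le qR/(m\widehat w_i)$.

Condition on the non-null items. By Assumption~\ref{as:ind} and the quantile transformation, we may write each null $p_j$ as a nondecreasing function of a uniform variable $U_j$, with $p_j\ge U_j$ and with the $U_j$ independent. For $i\in\cH_0$ and for each group $g$, define
\[
Y_i=T(\mathbf U_{A_i})\le P_i,\qquad M_g=\sum_{k\in g\cap\cH_0}\ind\{Y_k>\lambda\}\le N_g .
\]
Let $V_i\ge1/\widehat w_i$ be any nonincreasing function of $\mathbf p$. Put $f_i=q(R\vee1)V_i/m$, which is nonincreasing in $\mathbf U$, and $\xi_i=\ind\{Y_i\le f_i\}/f_i$. Then
\begin{equation}\label{reduce}
\fdr\le\sum_{i\in\cH_0}\E\frac{\ind\{Y_i\le f_i\}}{R\vee1}=\frac qm\sum_{i\in\cH_0}\E[V_i\xi_i].
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

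Take $V_i$ to be the right-hand side of \eqref{weights}. Fix a group $g$, and drop the subscript from $\kappa_g,\Delta_g,L_g$ and $M_g$. Let $I=g\cap\cH_0$ and $n=|I|$, where we may assume $n\ge1$. We have $\E\xi_i\le1$ and $\sum u_i+\sum b_g\le m$. By \eqref{reduce}, it is therefore enough to prove that
\begin{equation}\label{goal}
\Psi:=(1-\lambda)\sum_{i\in I}\E[h\xi_i]\le1,\qquad\text{where }h=\frac1{\kappa+M}.
\end{equation}

\subsection*{Proof of item (i)}

Fix an item $j$. The hypotheses in $I$ that do not contain $j$ are unaffected by setting $U_j=0$, and there are $n'\ge n-\Delta$ of them. Lemma~\ref{lem:inv}, applied to their indicators with $\pi=1-\lambda$, gives
\[
\E h(\mathbf U_{0,j})\le\frac1{(1-\lambda)(n'+\Delta)}\le\frac1{(1-\lambda)n}.
\]
Now \eqref{goal} follows from Lemma~\ref{lem:su}(i).

\subsection*{Proof of items (ii) and (iii)}

If $\kappa\ge|g|$, then $\Psi\le n/\kappa\le1$. Assume that $\kappa<|g|$, and put $t=e^{-L}$. For $i\in I$ we have $f_i\ge qb_g(1-\lambda)/(2m|g|)\ge t$. Since $b_g\le m$, we also have $t\le1/(8n)$ and $L>2$.

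Write $\mu=(1-\lambda)n=\E M$ and $\kappa'=\kappa-\Delta$. Let $\sigma=1.13\,\Delta L^{1/2}$ for Stouffer's function, and $\sigma=9.5\,\Delta L^{2/3}$ for Fisher's function. The assumptions on $\kappa$ and the bound $L>2$ give $\kappa'\ge2\sigma\ge1$. We shall construct random variables $D_i\in[0,\mu]$, for $i\in I$, such that
\begin{align}
\E[h\mid Y_i\le t]&\le\frac1{1-t}\,\E\frac1{\kappa'+\mu-D_i},\label{D1}\\
\frac1n\sum_{i\in I}\E D_i^2&\le\sigma^2.\label{D2}
\end{align}
These bounds imply \eqref{goal}. Indeed, with $s=\kappa'+\mu$,
\[
\frac1{s-D_i}=\frac1s+\frac{D_i}{s^2}+\frac{D_i^2}{s^2(s-D_i)}\le\frac1s+\frac{D_i+D_i^2/\kappa'}{s^2}.
\]
Lemma~\ref{lem:su}(ii) and the Cauchy--Schwarz inequality then yield
\[
(1-t)\Psi\le\frac\mu s+\frac{\mu(\sigma+\sigma^2/\kappa')}{s^2}\le\frac{\mu+3\kappa'/4}{s}=1-\frac{\kappa'}{4s}\le1-t.
\]
The last step uses $ts\le\kappa'/8+1/8\le\kappa'/4$.

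\paragraph{A bound on the overlaps.}
For $i,k\in I$ let $o_{ik}=|A_i\cap A_k|$, so that $\sum_{k}o_{ik}\le\Delta a_i$. For $\theta\in[0,1/2]$ define $r_i(\theta)=\sum_{k\in I}(o_{ik}/a_i)(a_i/a_k)^\theta$. The Cauchy--Schwarz inequality and the weighted inequality of means give
\[
r_i(\theta)^2\le\Delta\sum_k\frac{o_{ik}}{a_i^{1-2\theta}a_k^{2\theta}}\le\Delta\sum_ko_{ik}\Big(\frac{1-2\theta}{a_i}+\frac{2\theta}{a_k}\Big).
\]
Summing over $i$ and using $o_{ik}=o_{ki}$, we obtain
\begin{equation}\label{rows}
\frac1n\sum_{i\in I}r_i(\theta)^2\le\Delta^2.
\end{equation}

\paragraph{A change of measure.}
Fix $i\in I$. Suppose that $\Q$ is a product law for $\mathbf U$, obtained by increasing the scores in $A_i$. Suppose also that its density with respect to $\PP$ is a nonincreasing function of $Y_i$, and that $\Q(Y_i\le t)\ge1-t$.

Both this density and $\E[h\mid Y_i]$ are nonincreasing in $Y_i$, so they are nonnegatively correlated given $Y_i\le t$. Using this fact and then Lemma~\ref{lem:inv} under $\Q$, we get
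\[
\E[h\mid Y_i\le t]\le\E_\Q[h\mid Y_i\le t]\le\frac{\E_\Q h}{1-t}\le\frac1{(1-t)(\kappa'+\E_\Q M)}.
\]
Thus \eqref{D1} holds with the constant
\begin{equation}\label{DQ}
D_i=\mu-\E_\Q M=\sum_{k\in I}\{\Q(Y_k\le\lambda)-\lambda\}\in[0,\mu].
\end{equation}

\paragraph{Stouffer's function.}
Let $z=\Phi^{-1}(1-t)\le\sqrt{2L}$, and let $\Q$ add $2z/\sqrt{a_i}$ to each score in $A_i$. Its density increases with $\sum_{j\in A_i}X_j$, and $\Q(Y_i\le t)=\Phi(z)=1-t$.

The standardized sum for hypothesis $k$ is shifted by $2zo_{ik}/\sqrt{a_ia_k}$. The normal density is at most $(2\pi)^{-1/2}$, so \eqref{DQ} gives
\[
D_i\le2\sqrt{L/\pi}\;r_i(1/2)\le1.13\,L^{1/2}r_i(1/2).
\]
By \eqref{rows}, this proves \eqref{D2}.

\paragraph{Fisher's function, $a_i\ge8L$.}
Write $a=a_i$ and $S_k=\sum_{j\in A_k}X_j$. Lemma 1 of \citet{lm} gives, for $x>0$,
\begin{equation}\label{gamma}
\PP(\Gamma_a\ge a+\sqrt{2ax}+x)\le e^{-x},\qquad\PP(\Gamma_a\le a-\sqrt{2ax})\le e^{-x}.
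\end{equation}
Let $\Q$ multiply each score in $A_i$ by
\[
1+\delta=\frac{a+\sqrt{2aL}+L}{a-\sqrt{2aL}}.
\]
Its density increases with $S_i$, and $\Q(Y_i\le t)\ge1-t$ by \eqref{gamma}. The denominator is at least $a/2$, so $\delta\le4\sqrt{2L/a}+2L/a\le7\sqrt{L/a}$.

This operation changes $S_k$ to $(1+\delta B)S_k$, where $B$ is the fraction of $S_k$ contributed by $A_i\cap A_k$. The variable $B$ is independent of $S_k$ and has mean $o_{ik}/a_k$. By Stirling's bound, the density of $\log\Gamma_b$ is at most $b^be^{-b}/(b-1)!\le\sqrt{b/(2\pi)}$. Therefore
\[
\Q(Y_k\le\lambda)-\lambda\le\sqrt{\frac{a_k}{2\pi}}\;\E\log(1+\delta B)\le\frac{\delta\,o_{ik}}{\sqrt{2\pi a_k}}.
\]
Hence \eqref{DQ} gives $D_i\le3L^{1/2}r_i(1/2)$.

\paragraph{Fisher's function, $a_i<8L$.}
Again write $a=a_i$. We now condition on the scores $\mathbf x=(X_j)_{j\in A_i}$. The other items remain independent, so Lemma~\ref{lem:inv} applies conditionally. It gives \eqref{D1} with $D_i=(\mu-\E[M\mid\mathbf x])_+$, where $\mathbf x$ has its conditional law given $Y_i\le t$. The norms below refer to this law.

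Let $x_{ik}=\sum_{j\in A_i\cap A_k}X_j$. Given $\mathbf x$, the sum $S_k$ is stochastically at most $x_{ik}+\Gamma_{a_k}$. The density of $\Gamma_b$ is at most $b^{-1/2}$: this is immediate for $b=1$, and follows from Stirling's bound for $b\ge2$. Consequently,
\begin{equation}\label{small}
\PP(Y_k\le\lambda\mid\mathbf x)-\lambda\le\min\Big\{1,\frac{x_{ik}}{\sqrt{a_k}}\Big\}\le\Big(\frac{x_{ik}}{\sqrt{a_k}}\Big)^{2/3}\le a_k^{-1/3}\sum_{j\in A_i\cap A_k}X_j^{2/3}.
\end{equation}

The first bound in \eqref{gamma}, together with $\sqrt{2ax}\le a+x/2$, gives $S_i\le2a+\frac32\log(1/Y_i)$. Given $Y_i\le t$, the variable $\log(1/Y_i)-L$ is standard exponential. Thus $\|S_i\|_2\le16L+\frac32(L+\sqrt2)\le19L$.

For $j\in A_i$, the ratio $X_j/S_i$ is independent of $S_i$ and has second moment $2/\{a(a+1)\}$. Hence $\|X_j\|_2\le27L/a$, and Jensen's inequality gives $\|X_j^{2/3}\|_2\le9(L/a)^{2/3}$. Summing \eqref{small} over $k$ and using the triangle inequality, we obtain $\|D_i\|_2\le9L^{2/3}r_i(1/3)$.

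Combining the two cases with \eqref{rows},
\[
\frac1n\sum_{i\in I}\E D_i^2\le\Delta^2(9L+81L^{4/3})\le90\,\Delta^2L^{4/3}\le\sigma^2.
\]
This is \eqref{D2}, and the proof is complete. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both constructions use $G$ disjoint copies of a \emph{block}. A block consists of a root, its children, and leaves at depth three, each having $\Delta$ of these children as parents. We add one further root, whose children are leaves at depth two. Their number is chosen so that $|\cH_2|/m\to1$ as $G\to\infty$.

The DAG has overlap number $\Delta$, and $n_2=G+1$. If $g$ is the group at depth two in a block, then for $i\in g$,
\begin{equation}\label{wP}
\widehat w_iP_i=\frac{(G+1)(\kappa+N_g)}{(1-\lambda)|\cH_2|}\,P_i.
\end{equation}
All the hypotheses are true, so $\fdr=\PP(R\ge1)$. By \eqref{R}, we have $R\ge1$ whenever, for some $r\ge1$, at least $r$ weighted $p$-values are at most $qr/m$.

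\subsection*{Proof of item (i)}

Let the root of a block have $k\Delta$ children, divided into $k$ clusters of size $\Delta$. The nodes of each cluster have $\ell$ common leaf children. Put $\theta=\ell/(\ell+1)$ and $\beta=\kappa/\Delta\in(0,1)$, and define
\[
\rho=k\theta(1-\lambda)\,\E\frac1{\beta+B},\qquad B\sim\mathrm{Bin}(k-1,1-\theta\lambda).
\]
We first choose $k$ and $\ell$ so that $\rho>1$. We have $1/(\beta+B)\ge1/(1+B)+(1-\beta)/k^2$. When $\theta=1$, we also have $k(1-\lambda)\E[1/(1+B)]=1-\lambda^k$. Therefore
\[
\lim_{\ell\to\infty}\rho\ge1-\lambda^k+\frac{(1-\lambda)(1-\beta)}k,
\]
which exceeds one for large $k$. Fix $k$ and $\ell$ with $\rho>1$, and fix $q'<q$ such that $q<\rho q'<1$.

For a cluster $C$, let $W_C$ be $1/\theta$ times the Simes $p$-value of its $\ell$ leaves. These variables are independent and uniform on $[0,1/\theta]$, and $P_i\le W_C$ for all $i\in C$. Let $N'$ count the clusters $C'$ in the block of $C$ for which $W_{C'}>\lambda$. Then $N_g\le\Delta N'$. Put
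\[
Z_C=\frac{G(\beta+N')W_C}{1-\lambda}.
\]
By \eqref{wP}, all $\Delta$ nodes of $C$ have weighted $p$-values at most $\Delta(G+1)Z_C/(G|\cH_2|)$. For large $G$ it follows that $R\ge1$ whenever, for some $r\ge1$, at least $r$ of the $Z_C$ are at most $q'r$.

Fix $x>0$. The event $Z_C\le x$ forces $W_C\le x/(G\beta)$, which is below $\lambda$ for large $G$. Conditioning on the other $k-1$ clusters shows that one block contributes, in expectation, $\rho x/G$ points $Z_C$ to $[0,x]$. It contributes two or more with probability $O(G^{-2})$. The blocks are independent, so the points $Z_C$ converge in distribution to a Poisson process of rate $\rho$.

We use the Poisson ballot theorem \citep{takacs}: for a Poisson process of rate one and $y\in(0,1)$, the probability that the $r$-th point is at most $yr$ for some $r\ge1$ equals $y$. Restrict first to $r\le r_0$, let $G\to\infty$, and then let $r_0\to\infty$. This gives $\liminf_{G\to\infty}\fdr\ge\rho q'>q$.

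\subsection*{Proof of item (ii)}

Choose $\delta\in(0,1)$ such that $\exp\{-q(1-\lambda)/(8\delta)\}\le\eta$. A constant $\varepsilon>0$, depending only on $\lambda$ and $\delta$, will be chosen below. All limits are as $m\to\infty$ with $\Delta$ fixed.

By the theorem of \citet{wilson}, for all sufficiently large $n\equiv1\pmod{\Delta(\Delta-1)}$ there is a family of $\Delta$-element subsets of an $n$-element set such that every pair of elements lies in exactly one subset. For $\Delta=2$ this is simply the family of all pairs. Choose such an $n$ with $n\sim\varepsilon\Delta(\log m)^\gamma$.

Let the root of a block have $n$ children. For each subset in the family, create one leaf whose parents are the members of that subset. Each of the $n$ children then has $a=1+(n-1)/(\Delta-1)$ items, and any two of them share exactly one item. Take $G=\lfloor\sqrt m\rfloor$. The blocks contain $o(m)$ nodes, and we give the further root enough children to make the total $m$. Define
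\[
t=\frac{q(1-\lambda)}{4\delta Gn},\qquad L=\log(1/t)\sim\tfrac12\log m.
\]
Then $a\to\infty$, and $a\le4\varepsilon L^\gamma$ for large $m$.

Set $c=\delta\varepsilon/2$, so that every offset in the statement satisfies $\kappa\le\delta n$ for large $m$. For the group $g$ at depth two in a block, consider the disjoint events
\[
E_i=\{P_i\le t,\ N_g\le\delta n,\ P_k>t\text{ for all }k\in g\setminus\{i\}\},\qquad i\in g.
\]
For large $m$, equation \eqref{wP} shows that $E_i$ implies $\widehat w_iP_i\le q/m$, and hence $R\ge1$. We shall prove that for distinct $i,k\in g$ and large $m$,
\begin{align}
\PP(P_k>\lambda\mid P_i\le t)&\le\delta/4,\label{low1}\\
\PP(P_k\le t\mid P_i\le t)&\le1/(4n).\label{low2}
\end{align}
Since $t\le\lambda$ for large $m$, Markov's inequality and a union bound then give $\PP(E_i)\ge t/2$. In each block, one of the events $E_i$ therefore occurs with probability at least $nt/2$. The blocks are independent, so
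\[
\fdr\ge1-e^{-Gnt/2}=1-\exp\{-q(1-\lambda)/(8\delta)\}\ge1-\eta.
\]

It remains to prove \eqref{low1} and \eqref{low2}. Let $X$ be the score of the item shared by $i$ and $k$. The other $a-1$ scores of $k$ have variance one and are independent of the items in $A_i$. By the central limit theorem, there is $x_0=x_0(\lambda,\delta)>0$ with the following property for large $a$: given the items in $A_i$, the probability that $P_k>\lambda$ is at most $\delta/8$ whenever $X\ge x_0\sqrt a$. Thus \eqref{low1} follows from
\begin{equation}\label{low3}
\PP(X<x_0\sqrt a\mid P_i\le t)\le\delta/8.
\end{equation}

\paragraph{Stouffer's function.}
Let $Z_i$ and $Z_k$ be the standardized sums, and let $z=\Phi^{-1}(1-t)\sim\sqrt{2L}$. Write $X=Z_i/\sqrt a+W$, where $W\sim N(0,1-1/a)$ is independent of $Z_i$. Take $\varepsilon\le1/(8x_0)$. For large $m$, on the event $Z_i\ge z$,
\[
Z_i/\sqrt a\ge\sqrt{L/a}\ge\sqrt a/(4\varepsilon)\ge2x_0\sqrt a.
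\]
The probability in \eqref{low3} is therefore at most $\PP(W<-x_0\sqrt a)$, which tends to zero.

Next, $Z_i+Z_k$ has variance $2+2/a\le3$. Hence
\[
\PP(Z_i\ge z,\,Z_k\ge z)\le e^{-2z^2/3}=t^{4/3+o(1)}.
\]
Since $nt^{1/3+o(1)}\to0$, this proves \eqref{low2}.

\paragraph{Fisher's function.}
Let $s$ satisfy $\PP(\Gamma_a\ge s)=t$, so that $s\ge L$. Let $S_i$ be the sum of the scores of $i$. The ratio $X/S_i$ is independent of $S_i$ and has the $\mathrm{Beta}(1,a-1)$ distribution, whose density is at most $a$. The probability in \eqref{low3} is therefore at most
\[
x_0a^{3/2}/L\le x_0(4\varepsilon)^{3/2}.
\]
We choose $\varepsilon$ so that this is at most $\delta/8$.

For \eqref{low2}, write the two sums as $X+S'$ and $X+S''$. The variables $X,S',S''$ are independent, and $S'$ and $S''$ are distributed as $\Gamma_{a-1}$. Then
\[
\PP(P_i\le t,\,P_k\le t)\le\E e^{-s+\min(S',S'')}\le e^{-s}\,\E e^{(S'+S'')/2}=e^{-s}4^{a-1}.
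\]
On the other hand, $t\ge e^{-s}s^{a-1}/(a-1)!\ge e^{-s}(L/a)^{a-1}$. The conditional probability in \eqref{low2} is thus at most $(4a/L)^{a-1}$. This is $o(1/n)$, because $a/L\to0$, $a\to\infty$, and $n\le\Delta a$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:resample}}\label{app:resample}

Since $P_i^*$ is uniform, $v_{g,i}=\E^*[\ind\{P_i^*>\lambda\}/N_g^*]$, with $0/0=0$. Apply \eqref{reduce} with $V_i=u_i+\sum_{g\ni i}b_gv_{g,i}$.

Fix $i\in g\cap\cH_0$, and let $\mathbf U_{-A_i}$ denote the coordinates outside $A_i$. Discarding the non-null hypotheses, and lowering each null $p_j$ outside $A_i$ to $U_j$, can only decrease $N_g^*$. Hence
\begin{equation}\label{vbound}
v_{g,i}\le\E\Big[\frac{\ind\{Y_i>\lambda\}}{M_g}\,\Big|\,\mathbf U_{-A_i}\Big].
\end{equation}
The quantity $v_{g,i}$ does not depend on the items in $A_i$, and $\E[\xi_i\mid\mathbf U_{-A_i}]\le1$ by Lemma~\ref{lem:su}. Therefore
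\[
\sum_{i\in g\cap\cH_0}\E[v_{g,i}\xi_i]\le\sum_{i\in g\cap\cH_0}\E v_{g,i}\le\PP(M_g>0)\le1.
\]
By \eqref{reduce}, $\fdr\le(q/m)(\sum_iu_i+\sum_gb_g)\le q$.

For the Monte Carlo version, condition first on the draws. The estimate $\widehat v_{g,i}$ is then nonincreasing in $\mathbf p$ and free of the items in $A_i$. The same argument gives $\E[\widehat v_{g,i}\xi_i]\le\E\widehat v_{g,i}=\E v_{g,i}$, which completes the proof of (i).

Replacing the items in $A_i$ changes at most $d_{g,i}$ of the $p$-values in $g$. Thus $N_g^*\le N_g+d_{g,i}$, which gives (ii).

Under the assumption of (iii), the replacement leaves the joint law of the items of $g$ unchanged. So $\E v_{g,i}=\E[\ind\{P_i>\lambda\}/N_g]$, and $\sum_{i\in g}\E v_{g,i}=1-\PP(N_g=0)$. Applying \eqref{finner} to the indicators $\ind\{P_k\le\lambda\}$ gives $\PP(N_g=0)\le\lambda^{|g|/\Delta_g}$. \hfill$\square$

\end{document}
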